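# SAME HEAD, BEST CHART: PONTRYAGIN FORMS DETERMINE OPTIMAL APPEARANCE COORDINATES

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is linear in its appearance coefficients can be reparameterized by any geometry-dependent change of those coefficients. Curvature prevents such a chart from decoupling geometry and appearance exactly. We determine, up to constants, how close the best chart comes. For every uniformly identifiable linear head with more coefficients than geometry parameters, the optimal block condition number on a box has order $1+\Theta^2$, where $\Theta$ measures the smallest primitives of the head's Pontryagin forms. The constants are independent of the numbers of features and channels. With at most three geometry parameters, one chart has bounded conditioning on arbitrarily large boxes. With four or more, the sharp worst case on a box of side $R$ is $R^{2/3}$. The proof gives a gauge theorem valid at large curvature and uniformly in rank. The same invariant rules out separation-independent coordinates for three planar Gaussians with learned covariances, at every channel count. Finally, choosing between two fixed charts makes the coupling of any identifiable head arbitrarily small.

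## 1 Introduction

Gaussian renderers and other separable models have the form $f(g,c)=\Phi(g)c$. Their conditioning depends on how appearance $c$ is made to follow geometry $g$. Anonymous (2026) showed that the curvature of a connection obstructs exact decoupling, and computed the best residual coupling for one family with two geometry parameters. The answer depended on the parity of the channel count. That work raises a general question: *what property of a model determines how well its best fixed chart can condition it?*

Curvature is the natural guess. Parallel transport from a base point leaves coupling of order curvature times diameter, and for one complex coefficient this cannot be improved. We show that the guess fails once coefficients can be mixed. Arbitrarily much total curvature can be absorbed at bounded cost. What cannot be absorbed is measured by the forms $\operatorname{tr}F^2,\operatorname{tr}F^4,\dots$, the first of which needs four geometry parameters to be nonzero.

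**Contributions.** The main result is a two-sided estimate for the smallest connection form attainable by a change of gauge, with constants independent of rank (Theorem 1). It determines the optimal conditioning of linear heads over all nonlinear appearance charts (Theorem 2). Two further results settle questions about its boundary: two charts always remove the obstruction (Theorem 3), and colliding anisotropic Gaussians always exhibit it (Theorem 4).

## 2 Exact Coordinates and Their Invariant

**Heads.** Let $\Omega\subset\mathbb R^d$ be a closed box, $d\ge2$. A *head* is a smooth family of injective maps $\Phi(g):\mathbb R^N\to H$ into a real Hilbert space. With $k$ features and $p$ channels, $N=kp$. Orthonormalization is itself a chart, so we replace $\Phi$ by $U=\Phi(\Phi^*\Phi)^{-1/2}$. Put

$$K=U^*dU,\qquad B=(I-UU^*)\,dU,\qquad F=dK+K\wedge K.$$

Then $K$ is skew-symmetric and

$$F(v,w)=B_v^*B_w-B_w^*B_v. \tag{1}$$

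Matrices carry the operator norm. For a differential form, $\|\cdot\|_\infty$ is the supremum over points and unit vectors.

**Charts.** A *chart* is a smooth map $c=C(g,q)$ for which each $C(g,\cdot)$ is a diffeomorphism of $\mathbb R^N$. At fixed $q$, the output derivative in a geometry direction $v$ is $U(\partial_vC+K_vc)+B_vc$. The first term lies in the appearance tangent space and the second is orthogonal to it. Let $\Lambda(C)$ be the least constant such that

$$|\partial_vC+K_vc|\le\Lambda\,|B_vc|\quad\text{for all }g,v,q. \tag{2}$$

A state is *identifiable* if $B_vc\neq0$ for all $v\ne0$. When such states are dense, the supremum of their geometry–appearance canonical correlations $\rho$ is $\Lambda/\sqrt{1+\Lambda^2}$. Optimal preconditioning within the two blocks leaves the Gauss–Newton matrix with condition number $(1+\rho)/(1-\rho)$ (Elsner, 1984; Anonymous, 2026, Appendix K.1). The worst-state condition number is therefore

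$$\operatorname{cond}(C)=\bigl(\Lambda+\sqrt{1+\Lambda^2}\bigr)^2\in\bigl[\,1+\Lambda^2,\ 4(1+\Lambda^2)\,\bigr]. \tag{3}$$

A linear chart $c=S(g)q$ is a *gauge*. Its residual connection is

$$a^S=(dS+KS)S^{-1},$$

and (2) becomes $|a^S_vc|\le\Lambda|B_vc|$.

**The invariant.** The normalized Pontryagin character forms $\tau_j$ are closed and have degree $4j$. Define

$$\tau_j=\frac1N\operatorname{tr}F^{2j},\qquad \|\tau_j\|_\flat=\inf_{d\gamma=\tau_j}\|\gamma\|_\infty,\qquad \Theta=\max_{4\le4j\le d}\|\tau_j\|_\flat^{1/(4j-1)}, \tag{4}$$

with $\Theta=0$ if $d\le3$. These quantities do not change under a gauge or under replication of channels. Finding $\Theta$ requires only convex problems for scalar-valued forms.

## 3 Optimal Constructions and Their Limits

### 3.1 A gauge law independent of rank

**Theorem 1 (optimal gauge).** Let $N\ge d+1$ and $\mu>0$, and let all sides of $\Omega$ have length at least $1/\mu$. Let $K$ be any smooth $\mathfrak{so}(N)$-valued one-form with $\|F\|_\infty\le\mu^2$. There is a constant $C_d$, depending only on $d$, such that:

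(a) every smooth $S:\Omega\to GL(N,\mathbb R)$ satisfies $\Theta\le C_d(\mu+\|a^S\|_\infty)$;

(b) some smooth $S:\Omega\to SO(N)$ satisfies $\|a^S\|_\infty\le C_d(\mu+\Theta)$.

On the unit cube with $\|F\|_\infty\le M$ and $M\ge1$, this gives

$$\inf_S\|a^S\|_\infty\le C_d\begin{cases}M^{1/2},&d=2,3,\\ M^{2/3},&d\ge4.\end{cases} \tag{5}$$

Both exponents are sharp. The radial gauge gives only $C_dM$.

Part (a) follows from the Chern–Simons formula (Appendix A). For part (b), we build the gauge on cubes of side about $(\mu+\Theta)^{-1}$ and cancel its defects one dimension at a time (Appendix C). The main difficulty is extending over a cube with an estimate independent of $N$, without adding coefficients to the model. Appendix B supplies that extension.

### 3.2 From gauges to conditioning

**Theorem 2 (best fixed chart).** Let $N\ge d+1$, and let all sides of $\Omega$ be at least $1$. Suppose the head is uniformly identifiable:

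$$\kappa^{-1}|v||c|\le|B_vc|\le\kappa|v||c|. \tag{6}$$

Then

$$\inf_C\operatorname{cond}(C)\asymp1+\Theta^2, \tag{7}$$

with constants depending only on $d$ and $\kappa$. An orthogonal linear chart attains this order. In particular, the optimum is $O(1)$ if $d\le3$. If $d\ge4$, it is $O(R^{2/3})$, where $R$ is the longest side.

Nonlinear charts thus gain at most a constant factor. So does adding channels, once $kp>d$. The unbounded parity effect of Anonymous (2026) occurs on a spherical cap whose boundary shrinks to a point. It cannot occur on a box under (6).

### 3.3 Two charts remove the obstruction

**Theorem 3 (two charts).** Suppose $B_v$ is injective for all $g\in\Omega$ and $v\ne0$. For every $\varepsilon>0$ there are two smooth orthogonal linear charts on $\Omega$ such that, at each $g$, one of them has $\rho\le\varepsilon$ for every nonzero appearance.

There is no restriction on $N$ or $\Theta$, and the number of charts does not grow with $d$. This extends the two-chart example of Anonymous (2026, Appendix K.13) to all such heads. Appendix E gives the proof.

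## 4 Gaussian Consequences

### 4.1 Modulated Gaussians attain the rates

Consider the atom

$$s_{x,\xi}(t)=\pi^{-m/4}e^{-|t-x|^2/2+i\xi\cdot t},\qquad t\in\mathbb R^m,$$

with amplitude $c\in\mathbb C^p$ and geometry $(x,\xi)\in[0,R]^{2m}$, $R\ge1$. Here $d=2m$ and $N=2p$. Table 1 lists the optimal orders, which Appendix D.1 verifies.

Table 1: Optimal condition number, up to constants independent of $R$ and $p$.

| Head | $d$ | Allowed charts | Order |
|---|---|---|---|
| One atom, any $m,p$ | $2m$ | Complex-linear | $R^2$ |
| One atom on the line, $p=1$ | 2 | All | $R^2$ |
| One atom on the line, $p\ge2$ | 2 | All | $1$ |
| One atom in the plane, $p\ge3$ | 4 | All | $R^{2/3}$ |
| Sign-balanced sum of atoms, $j\ge2$ | $4j$ | All | $R^{2/(4j-1)}$ |

The second row shows that Theorem 2 needs a rank hypothesis. The last two show that every term in (4) can be the decisive one.

### 4.2 Collisions defeat every chart

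For common-width Gaussians on the line, Anonymous (2026, Theorem 1) gives a chart whose coupling bound is independent of separation. The atoms used in image fitting admit no such chart.

Let $u_\theta\in L^2(\mathbb R^2)$ be the unit-norm Gaussian with center and covariance $\theta\in\mathbb R^5$. Fix $\theta_0$, and choose linear coordinates in which the five derivatives of $u_\theta$ at $\theta_0$ are orthonormal. Let $\mathcal T_\delta$ be the set of triples of parameters within $2\delta$ of $\theta_0$ whose pairwise distances are at least $\delta/2$.

**Theorem 4 (three planar Gaussians).** There are $c_0,\delta_0>0$ such that, for $0<\delta<\delta_0$ and every channel count $p$, every chart of the three-atom model on $\mathcal T_\delta$ satisfies

$$\operatorname{cond}(C)\ge c_0\,\delta^{-2/3}.$$

As in the one-dimensional certificate, the supremum includes arbitrary nonzero colors. Appendix D.2 gives the proof.

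## 5 Transfer and Scope

Theorem 1 applies to any orthogonal connection, whether or not it comes from a head. Theorem 2 also needs (6). This excludes models in which an atom with its own geometry can have zero amplitude. For those models the lower-bound argument survives, as in Theorem 4, but we do not prove a matching upper bound.

**Scope of the guarantees.** All charts retain the geometry coordinate. Condition numbers describe local convergence at exact fits under optimal block preconditioning. The constant $C_d$ comes from an argument by contradiction and is not explicit. We do not bound the cost of evaluating the charts, or of switching between those of Theorem 3.

## 6 Related Work

Cox & Reid (1987) observed that orthogonal nuisance parameters generally do not exist when the parameter of interest is a vector. For separable least squares (Golub & Pereyra, 1973), Anonymous (2026) identified the curvature obstruction, proved a loop lower bound, and solved one family. Our formulation and Lemma A.1 come from that paper.

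Uhlenbeck (1982) controls gauges when curvature is small. Petrache & Rivière (2014) obtain global gauges in a weak Lebesgue space in dimension four. Feynman (1981) argued heuristically that nonabelian gauge freedom can keep potentials small at large scales. Bounding curvature from below through characteristic numbers is the idea behind K-area (Gromov, 1996).

The closest methods come from quantitative topology. Chambers et al. (2018) and Manin (2019) turn bounds on differential forms into Lipschitz bounds for homotopies, and we use their rounding of real cochains. Their constants depend on the target space, which here changes with $N$. Wang et al. (2024) obtain Lipschitz control in K-theory, where matrices may be enlarged freely. Theorem 1 needs both uniformity in $N$ and no enlargement. To our knowledge, neither this estimate nor the sharp law (5) has appeared before. The folding used for Theorem 3 follows the idea of holonomic approximation (Eliashberg & Mishachev, 2002).

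## 7 Conclusion

For uniformly identifiable heads of sufficient rank, one invariant determines the value of the best fixed appearance chart. It vanishes below four geometry parameters and permits condition numbers of order $R^{2/3}$ from four onward. It also shows why the one-dimensional cluster certificate cannot extend to anisotropic image atoms.

## Reproducibility Statement

The appendices contain all proofs and state the published results they use. No claim depends on computation.

## References

Anonymous. Same function, different geometry: Choosing optimization coordinates for Gaussian representations. Submission to ICLR 2027, 2026.

R. Bott. The stable homotopy of the classical groups. *Annals of Mathematics*, 70:313–337, 1959.

R. Bott and J. Milnor. On the parallelizability of the spheres. *Bulletin of the AMS*, 64:87–89, 1958.

G. Chambers, D. Dotterrer, F. Manin, and S. Weinberger. Quantitative null-cobordism. *Journal of the AMS*, 31:1165–1203, 2018.

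S.-S. Chern and J. Simons. Characteristic forms and geometric invariants. *Annals of Mathematics*, 99:48–69, 1974.

D. R. Cox and N. Reid. Parameter orthogonality and approximate conditional inference. *Journal of the Royal Statistical Society B*, 49:1–39, 1987.

Y. Eliashberg and N. Mishachev. *Introduction to the h-Principle*. AMS, 2002.

L. Elsner. A note on optimal block-scaling of matrices. *Numerische Mathematik*, 44:127–128, 1984.

R. P. Feynman. The qualitative behavior of Yang–Mills theory in 2+1 dimensions. *Nuclear Physics B*, 188:479–512, 1981.

G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10:413–432, 1973.

M. Gromov. Positive curvature, macroscopic dimension, spectral gaps and higher signatures. In *Functional Analysis on the Eve of the 21st Century II*. Birkhäuser, 1996.

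M. Karoubi. Algèbres de Clifford et K-théorie. *Annales scientifiques de l'ENS*, 1:161–270, 1968.

F. Manin. Plato's cave and differential forms. *Geometry & Topology*, 23:3141–3202, 2019.

M. Petrache and T. Rivière. Global gauges and global extensions in optimal spaces. *Analysis & PDE*, 7:1851–1899, 2014.

N. Steenrod. *The Topology of Fibre Bundles*. Princeton University Press, 1951.

X. Sun and C. Bischof. A basis-kernel representation of orthogonal matrices. *SIAM Journal on Matrix Analysis and Applications*, 16:1184–1196, 1995.

K. Uhlenbeck. Connections with $L^p$ bounds on curvature. *Communications in Mathematical Physics*, 83:31–42, 1982.

J. Wang, Z. Xie, and G. Yu. Decay of scalar curvature on uniformly contractible manifolds with finite asymptotic dimension. *Communications on Pure and Applied Mathematics*, 77:372–440, 2024.

R. Wood. Banach algebras and Bott periodicity. *Topology*, 4:371–389, 1966.

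# Appendix

**Guide to the proofs.** Constants may change from line to line.

| Question | Result | Appendix |
|---|---|---|
| What must every chart pay? | Theorem 1(a) | A |
| Can cubes be filled uniformly in rank? | Proposition B.1 | B |
| How is the best chart built? | Theorems 1(b) and 2 | C |
| What happens for Gaussians? | Table 1, sharpness, Theorem 4 | D |
| Why do two charts suffice? | Theorem 3 | E |

## A Lower Bounds for Arbitrary Charts

### A.1 Reduction to gauges

**Lemma A.1.** On a connected geometry domain, any chart with $\Lambda=\Lambda(C)<\infty$ yields a gauge $S$ with $\|a_v^S\|\le\Lambda\|B_v\|$.

*Proof.* Define $q_0(g)$ by $C(g,q_0(g))=0$. Inequality (2) at $c=0$ gives $\partial_vC=0$ there. Differentiating the defining equation gives $C_q\,\partial_vq_0=0$, so $q_0$ is constant. Put $S(g)=C_q(g,q_0)$. Apply (2) at $q_0+tz$, divide by $t$, and let $t\to0$. This gives $|(\partial_vS+K_vS)z|\le\Lambda|B_vSz|$ for all $z$. □

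### A.2 Transgression

Regard $S$ as the second coordinate on $\Omega\times GL(N,\mathbb R)$, and write $a=(dS+KS)S^{-1}$. Define

$$\Xi_j=\frac{2j}N\int_0^1\operatorname{tr}\Bigl[a\wedge\bigl(tF+(t^2-t)\,a\wedge a\bigr)^{2j-1}\Bigr]dt. \tag{8}$$

Conjugation by $S$ turns $a$ and $F$ into the connection form on this principal bundle and its curvature. Hence $\Xi_j$ is the Chern–Simons form, and

$$d\Xi_j=\tau_j \tag{9}$$

(Chern & Simons, 1974). This holds over any base manifold. A gauge pulls $\Xi_j$ back to the base through its graph. Since $|\operatorname{tr}X|\le N\|X\|$, the bound $\|F\|_\infty\le1$ implies

$$\|S^*\Xi_j\|_\infty\le C_j(1+\|a^S\|_\infty)^{4j-1}. \tag{10}$$

*Proof of Theorem 1(a).* The quantities $\mu$, $\Theta$ and $\|a^S\|_\infty$ all scale as inverse length, so assume $\mu=1$. By (9), $S^*\Xi_j$ is a primitive of $\tau_j$. Apply (10). □

## B Filling Cubes Uniformly in Rank

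**Proposition B.1.** For every $k\ge1$ and $L$ there is $L'$ with the following property. For every $N$, each nullhomotopic $L$-Lipschitz map $u:\partial[0,1]^{k+1}\to SO(N)$ has an $L'$-Lipschitz extension $[0,1]^{k+1}\to SO(N)$.

Write $Q=[0,1]^{k+1}$. We first fill in a larger group and then remove the added coordinates.

### B.1 Regularizing an extension

For a unital real C\*-algebra $\mathfrak B$, let $O(\mathfrak B)$ be its unitary group. Within distance $1/5$ of $O(\mathfrak B)$, the polar retraction $P(X)=X(X^*X)^{-1/2}$ is given by a binomial series. Its derivative there is bounded by an absolute constant.

**Lemma B.2.** Let $Y:Q\to O(\mathfrak B)$ be continuous. Every $L$-Lipschitz $u:\partial Q\to O(\mathfrak B)$ within $1/20$ of $Y|_{\partial Q}$ has a Lipschitz extension to $Q$, with constant depending only on $Y$ and $L$.

*Proof.* Interpolation on a fine grid gives a Lipschitz $Y_1:Q\to\mathfrak B$ within $1/20$ of $Y$. Let $r$ be radial projection to $\partial Q$. Let $\chi:Q\to[0,1]$ be Lipschitz, equal to one on $\partial Q$ and zero near the center. Then $Y_1+\chi\,(u-Y_1)\circ r$ is Lipschitz, equals $u$ on $\partial Q$, and lies within $1/5$ of $Y$. Compose with $P$. □

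### B.2 Filling after proportional enlargement

We use real Bott periodicity in the following form (Wood, 1966; Karoubi, 1968). Let $W$ be the regular representation of the Clifford algebra $\mathrm{Cl}_k$. Its generators $J_1,\dots,J_k$ are anticommuting orthogonal complex structures. Let $\mathcal J_m(\mathfrak B)$ consist of the skew-adjoint unitaries in $\operatorname{End}(W^m)\otimes\mathfrak B$ that anticommute with $J_1,\dots,J_{k-1}$. Stabilize by $J\mapsto J\oplus J_k$. There is a bijection, natural in $\mathfrak B$,

$$\varinjlim_m\pi_k\,O(M_m(\mathfrak B))\;\cong\;\varinjlim_m\pi_0\,\mathcal J_m(\mathfrak B), \tag{11}$$

which takes zero to the class of $J_k$.

**Lemma B.3.** Let $u_i:\partial Q\to SO(N_i)$ be a sequence of nullhomotopic $L$-Lipschitz maps. There are $m$ and $L_1$ such that every $u_i\oplus I_{(m-1)N_i}$ has an $L_1$-Lipschitz extension $Q\to O(mN_i)$.

*Proof.* We begin with a finite-dimensional claim. If $J\in\mathcal J_n(\mathbb R)$ is stably connected to $J_k$, then

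$$J=e^XJ_ke^{-X},\qquad\|X\|\le\pi, \tag{12}$$

for a skew-symmetric $X$ commuting with $J_1,\dots,J_{k-1}$.

Let $G_n$ be the group of orthogonal maps of $W^n$ that commute with $J_1,\dots,J_{k-1}$. Let $H_n\subset G_n$ be the subgroup that also commutes with $J_k$. Stable connectedness makes the $\mathrm{Cl}_k$-modules defined by $J$ and $J_k$ stably isomorphic. By semisimplicity they are isomorphic. Taking the polar part of an isomorphism gives $J=hJ_kh^{-1}$ with $h\in G_n$.

Both $G_n$ and $H_n$ are products of orthogonal, unitary or compact symplectic groups whose sizes are proportional to $n$. Stabilization therefore induces isomorphisms on their component groups, and a bijection on $\pi_0(G_n/H_n)$. So $h$ can be chosen in the identity component of $G_n$. Every element of that component has a logarithm of norm at most $\pi$ in the Lie algebra. This proves (12).

Now multiply each $u_i$ by a constant so that it equals $I$ at a fixed vertex. Let $\mathfrak B=\prod_iM_{N_i}(\mathbb R)$ be the algebra of bounded sequences. The common Lipschitz bound makes $u=(u_i)$ a continuous map $\partial Q\to O(\mathfrak B)$. Under (11), its class is represented by some $J=(J^{(i)})\in\mathcal J_{m'}(\mathfrak B)$.

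By naturality, each $J^{(i)}$ is stably connected to $J_k$. The matrices $X_i$ supplied by (12) form a bounded sequence $X$. The path $e^{tX}J_ke^{-tX}$ then connects $J_k$ to $J$ inside $\mathcal J_{m'}(\mathfrak B)$. Hence $u\oplus I$ extends continuously to $Q$ in $O(M_m(\mathfrak B))$ for some $m$. Lemma B.2 makes the extension Lipschitz. Its components are the required maps. □

### B.3 Removing the added coordinates

Put $D=3^{k+1}+2$. It is essential that $D$ does not depend on any Lipschitz constant.

**Lemma B.4.** Let $M>N\ge D$ and $r=\min\{\lfloor M/D\rfloor,M-N\}$. Suppose $Y:Q\to O(M)$ is $L$-Lipschitz and equals $u\oplus I_{M-N}$ on $\partial Q$. Then $u\oplus I_{M-r-N}$ has an extension $Q\to O(M-r)$ whose Lipschitz constant is bounded in terms of $k$ and $L$ alone.

*Proof.* Let $E:\mathbb R^r\to\mathbb R^M$ be the inclusion of the last $r$ coordinates. Put $X=YE$, so that $X=E$ on $\partial Q$.

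Take a grid on $Q$ of mesh $\eta$. For each vertex $b$, define

$$\varphi_b(x)=\prod_i\cos\frac{\pi(x_i-b_i)}{2\eta}\quad\text{if }\max_i|x_i-b_i|\le\eta,$$

and $\varphi_b=0$ elsewhere. Then $\sum_b\varphi_b^2=1$. At most $2^{k+1}$ of these functions are nonzero at any point, and they belong to mutually neighboring vertices.

Choose isometries $Z_b:\mathbb R^r\to\mathbb R^M$ one vertex at a time. Require the range of $Z_b$ to be orthogonal to the ranges of $E$, of $X(b)$, and of all previously chosen neighboring $Z_{b'}$. These ranges span at most $(D-1)r$ dimensions, so the choice is possible.

The map $Z=\sum_b\varphi_bZ_b$ is an isometry at every point and has Lipschitz constant at most $C_k/\eta$. Moreover $Z^\top E=0$, and

$$\|Z(x)^\top X(x)\|\le\sum_b\varphi_b(x)\,\|X(x)-X(b)\|\le C_kL\eta.$$

Choose $\eta$, depending only on $k$ and $L$, so that this is at most $1/2$.

For isometries $X,Z$ with $\|Z^\top X\|\le1/2$, use the block reflection (Sun & Bischof, 1995)

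$$\mathcal R(X,Z)=I-(X-Z)T^{-1}(X-Z)^\top,\qquad T=I-Z^\top X.$$

Since $(X-Z)^\top X=T$, it sends $X$ to $Z$. Since $(X-Z)^\top(X-Z)=T+T^\top$, it is orthogonal. It is Lipschitz in $(X,Z)$ with an absolute constant, because $\|T^{-1}\|\le2$.

Set $Y'=\mathcal R(E,Z)^{-1}\mathcal R(X,Z)\,Y$. Then $Y'E=E$, so $Y'$ takes values in $O(M-r)\oplus I_r$. On $\partial Q$ the two reflections cancel, so $Y'=Y$ there. □

*Proof of Proposition B.1.* Suppose there is a sequence of nullhomotopic $L$-Lipschitz maps $u_i:\partial Q\to SO(N_i)$ such that $u_i$ has no $i$-Lipschitz extension.

If $N_i$ is constant along a subsequence, a further subsequence converges uniformly. Its limit is nullhomotopic and so extends continuously. Lemma B.2 then gives uniformly Lipschitz extensions, a contradiction.

Otherwise we may assume $N_i\ge D$. Lemma B.3 gives uniformly Lipschitz extensions in $O(mN_i)$. Apply Lemma B.4 repeatedly. Each application either reaches dimension $N_i$ or multiplies the dimension by at most $1-1/(2D)$. At most $2D\log m+1$ applications are needed, independently of $i$. The resulting extensions are uniformly Lipschitz, and they lie in $SO(N_i)$ because $Q$ is connected. This is again a contradiction. □

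## C Constructing the Optimal Gauge

### C.1 Defects with bounded representatives

For $1\le k\le N-2$, the group $\pi_kSO(N)$ is stable. It is $\mathbb Z$ when $k\equiv3\pmod4$, and is $0$ or $\mathbb Z/2$ otherwise (Bott, 1959).

On a fiber $\{g\}\times SO(N)$, the form $N\Xi_j$ is a fixed nonzero multiple of $\operatorname{tr}(S^{-1}dS)^{4j-1}$. Its integral over the stable generator of $\pi_{4j-1}$ is a number $\nu_j$ independent of $N$. This number is nonzero, because the corresponding bundle on $S^{4j}$ has nonzero Pontryagin class (Bott & Milnor, 1958).

**Lemma C.1.** Let $1\le k\le N-2$, and let $b\in\pi_kSO(N)$. If this group is $\mathbb Z$, assume $|b|\le AN$. Then $b$ is represented by a map $([0,1]^k,\partial)\to(SO(N),I)$ whose Lipschitz constant is bounded in terms of $k$ and $A$.

*Proof.* Fix a Lipschitz generator $w$ with values in $SO(k+2)$. For a finite group, use $w\oplus I$ or the constant map. In the integer case there are $n=\lfloor N/(k+2)\rfloor\ge N/(2k+4)$ available diagonal blocks. Write $b=b_1+\dots+b_n$ with $|b_i|\le(2k+4)A+1$, and use $w^{b_1}\oplus\dots\oplus w^{b_n}\oplus I$. □

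### C.2 Proof of Theorem 1(b)

**Normalization.** Assume $\mu=1$ and put $\lambda=2(1+\Theta)$. Choose smooth primitives $\gamma_j$ of $\tau_j$ with $\|\gamma_j\|_\infty\le\lambda^{4j-1}$. Stretch each coordinate by a factor in $[\lambda,2\lambda]$ so that the sides become integers. The box is now a union of unit cubes, with

$$\|F\|_\infty\le1,\qquad\|\gamma_j\|_\infty\le1.$$

It suffices to find $S$ with $\|dS+KS\|_\infty\le C_d$. Undoing the stretch multiplies this bound by at most $2\lambda$.

**Local gauges.** On each face $\sigma$ of the cubical decomposition, let $T_\sigma$ be parallel transport along rays from its center. The radial gauge formula gives $\|dT_\sigma+KT_\sigma\|\le\sqrt d$. We also have

$$d(T_\sigma^{-1}S)=T_\sigma^{-1}(dS+KS)-T_\sigma^{-1}(dT_\sigma+KT_\sigma)T_\sigma^{-1}S. \tag{13}$$

Bounding $dS+KS$ on $\sigma$ is therefore equivalent, up to an additive $\sqrt d$, to bounding the derivative of $T_\sigma^{-1}S$.

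**Induction on dimension.** We construct a Lipschitz $S$ on the $k$-skeleton with $\|dS+KS\|\le L_k$ almost everywhere along each face. Each $L_k$ will depend only on $d$.

Set $S=I$ at the vertices. Any two elements of $SO(N)$ are joined by a path of operator-norm length at most $\pi$. By (13), this gives the case $k=1$.

Suppose $S$ is constructed for some $1\le k<d$. Then $k\le N-2$. For each oriented $(k+1)$-face $\sigma$, let $o(\sigma)\in\pi_kSO(N)$ be the class of $S|_{\partial\sigma}$. This is the obstruction cocycle (Steenrod, 1951). Since $\Omega$ is contractible, $o=\delta b$ for a $k$-cochain $b$ with values in $\pi_kSO(N)$, where $\delta$ is the coboundary.

If that group is finite, keep $b$. Otherwise $k=4j-1$, and we must make $b$ small. By (9), $\Xi_j-\gamma_j$ is a closed form on $\Omega\times SO(N)$. Its integral over a Lipschitz sphere depends only on the sphere's homotopy class. Contracting the $\Omega$ factor gives

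$$\int_{\partial\sigma}(S^*\Xi_j-\gamma_j)=\frac{\nu_j}N\,o(\sigma).$$

Define a real cochain on oriented $k$-faces by

$$\beta(e)=\frac N{\nu_j}\int_e(S^*\Xi_j-\gamma_j).$$

Then $\delta\beta=o$, and (10) gives $|\beta(e)|\le C_dN$. The real cocycle $\beta-b$ equals $\delta\alpha$ for some real $(k-1)$-cochain $\alpha$. Fix orientations of the faces and round $\alpha$ down on each. Replace $b$ by

$$b+\delta\lfloor\alpha\rfloor=\beta-\delta(\alpha-\lfloor\alpha\rfloor).$$

The left side is an integer cochain with coboundary $o$. The right side is bounded by $C_dN+2k$.

In either case, Lemma C.1 gives uniformly Lipschitz maps $w_e:(e,\partial e)\to(SO(N),I)$ representing $-b(e)$. Replace $S$ by $Sw_e$ on each $k$-face $e$. This preserves continuity and adds at most $C_d$ to the bound on $dS+KS$.

Pointwise multiplication adds homotopy classes, so the new obstruction is $o-\delta b=0$. For every $(k+1)$-face $\sigma$, the map $T_\sigma^{-1}S|_{\partial\sigma}$ is now nullhomotopic. By (13) it is $C_d$-Lipschitz. Extend it by Proposition B.1 and multiply by $T_\sigma$. This completes the induction.

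**Smoothing.** We now have a Lipschitz $S:\Omega\to SO(N)$ with $\|dS+KS\|\le L_d$ almost everywhere. Let $\psi$ be a smooth probability density compactly supported in the interior of $\Omega$, and put

$$S_t(x)=\int S\bigl((1-t)x+ty\bigr)\psi(y)\,dy.$$

Each $S_t$ is smooth near $\Omega$, and $S_t\to S$ uniformly as $t\downarrow0$. Continuity of $K$ gives $\|dS_t+KS_t\|_\infty\le L_d+o(1)$.

The polar retraction commutes with left multiplication by orthogonal matrices. Since $K$ is skew, it follows that

$$d\,P(S_t)+K\,P(S_t)=DP_{S_t}(dS_t+KS_t).$$

For small $t$, the map $P(S_t)$ is the required smooth gauge. □

### C.3 Proof of Theorem 2 and of (5)

Under (6), equation (1) gives $\|F\|_\infty\le2\kappa^2$. Apply Theorem 1 with $\mu=\sqrt2\,\kappa$. Part (b) supplies an orthogonal chart with

$$\Lambda\le\kappa\|a^S\|_\infty\le C_{d,\kappa}(1+\Theta).$$

Conversely, Lemma A.1 turns any chart with finite $\Lambda$ into a gauge with $\|a^S\|_\infty\le\kappa\Lambda$. Part (a) then gives $\Theta\le C_{d,\kappa}(1+\Lambda)$. Equation (3) proves (7).

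The radial Poincaré formula gives $\|\tau_j\|_\flat\le C_dR\,\|F\|_\infty^{2j}$. Under (6), this implies $\Theta\le C_{d,\kappa}R^{1/3}$. On the unit cube it implies

$$\Theta\le C_d\max_jM^{2j/(4j-1)}\le C_dM^{2/3},$$

which proves (5) with $\mu=M^{1/2}$. □

## D Gaussian Calculations

### D.1 Modulated atoms and sharpness

Differentiating $s_{x,\xi}$ gives

$$K=i\,x\cdot d\xi,\qquad B_vc=\bigl((v_x+iv_\xi)\cdot(t-x)\bigr)s_{x,\xi}\otimes c.$$

Hence $|B_vc|=|v||c|/\sqrt2$, so (6) holds. With $\omega=\sum_ldx_l\wedge d\xi_l$, we have $F=i\omega$ and $\tau_j=(-1)^j\omega^{2j}$.

By Stokes' theorem on a coordinate face, any nonzero constant form on $[0,R]^d$ has $\|\cdot\|_\flat\asymp R$. Thus $\Theta=0$ for $m=1$ and $\Theta\asymp R^{1/3}$ for $m=2$. Theorem 2 gives the third and fourth rows of Table 1.

For a complex-linear gauge, $p^{-1}\operatorname{Im}\operatorname{tr}_{\mathbb C}a^S$ is a primitive of $\omega$. Therefore $\|a^S\|_\infty\ge R/4$. For $p=1$ and any real gauge, fix $q\neq0$ and write $Sq=re^{i\chi}$ on the box. Then $d\chi+x\cdot d\xi$ is a primitive of $\omega$ bounded by $\|a^S\|_\infty$, giving the same estimate. Lemma A.1 extends this to nonlinear charts. The identity chart has $\Lambda=O(R)$, which proves the first two rows.

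For the last row take $m=2j$. For each $\epsilon\in\{\pm1\}^{2j}$ with $\prod_l\epsilon_l=1$, place the atom with frequency $(\epsilon_l\xi_l)_l$ in its own orthogonal output space. Its curvature is $i\omega_\epsilon$, where $\omega_\epsilon=\sum_l\epsilon_l\,dx_l\wedge d\xi_l$. The sum over these sign vectors of $\prod_{l\in I}\epsilon_l$ vanishes for every nonempty proper subset $I$. Hence $\tau_1=\dots=\tau_{j-1}=0$, while $\tau_j$ is a nonzero constant form. Thus $\Theta\asymp R^{1/(4j-1)}$, and Theorem 2 applies because $N=4^jp>4j$.

For sharpness of (5), take $K=iM\,x\cdot d\xi$ on the unit cube, independent of any remaining coordinates. With $m=2$ we have $\Theta\asymp M^{2/3}$, and Theorem 1(a) applies. With $m=1$ and large $M$, a square of area $\pi/M$ has holonomy $-I$ and perimeter $4\sqrt{\pi/M}$. Every vector $Sq$ must then turn through an angle of at least $\pi$ relative to parallel transport. This forces $\|a^S\|_\infty\ge\sqrt{\pi M}/4$.

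### D.2 Proof of Theorem 4

Polynomial multiples of distinct Gaussians are linearly independent. States with three nonzero colors are therefore identifiable, and (3) applies. Assume $\Lambda<\infty$.

Let $V$ be the compact connected five-manifold of orthonormal pairs $(x,y)$ in $\mathbb R^4\subset\mathbb R^5$. Restrict the chart to the triples $(\theta_0,\theta_0+\delta x,\theta_0+\delta y)$. Their span has the basis

$$u_{\theta_0},\qquad\frac{u_{\theta_0+\delta x}-u_{\theta_0}}\delta,\qquad\frac{u_{\theta_0+\delta y}-u_{\theta_0}}\delta.$$

This basis extends smoothly to $\delta=0$, where it is the orthonormal frame $(u,\partial_xu,\partial_yu)$. After orthonormalization, $K$, $B$ and $F$ are therefore smooth in $(\delta,x,y)$. Replicating channels changes neither their norms nor $\tau_1$, so all constants below are independent of $p$.

Put $\alpha=\langle x,dy\rangle$. At $\delta=0$, the only nonzero entries of $K$ are $K_{23}=-K_{32}=\alpha$. Consequently

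$$\tau_1=-\tfrac23\,d\alpha\wedge d\alpha+O(\delta).$$

The form $\alpha$ is the standard contact form on the unit tangent bundle of $S^3$, so $\alpha\wedge(d\alpha)^2$ is a volume form. For small $\delta$ and some $c_1>0$,

$$\Bigl|\int_V\tau_1\wedge\alpha\Bigr|\ge c_1. \tag{14}$$

Let $\zeta=(y,-x)$ be the vector field that rotates a pair within its plane. It satisfies $\iota_\zeta d\alpha=0$. At $\delta=0$ it preserves the span, so $\|B_\zeta\|=O(\delta)$. By (1), $\iota_\zeta F=O(\delta)$ as well.

Lemma A.1 gives a gauge on $V$ whose residual connection satisfies $\|a\|_\infty=O(\Lambda)$ and $\|a_\zeta\|=O(\delta\Lambda)$. By (8) and (9), the three-form

$$T=\frac1N\operatorname{tr}\Bigl(a\wedge F-\tfrac13\,a\wedge a\wedge a\Bigr)$$

has $dT=\tau_1$. Every term of $\iota_\zeta T$ contains $a_\zeta$ or $\iota_\zeta F$, so $\|\iota_\zeta T\|_\infty\le C\delta(1+\Lambda)^3$. A top-degree form on $V$ is controlled by its contraction with the nowhere-zero field $\zeta$. Stokes' theorem therefore gives

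$$\Bigl|\int_V\tau_1\wedge\alpha\Bigr|=\Bigl|\int_VT\wedge d\alpha\Bigr|\le C\delta(1+\Lambda)^3.$$

Together with (14), this yields $1+\Lambda\ge c\,\delta^{-1/3}$. Apply (3). □

## E Two Charts for Every Head

**Lemma E.1.** For every $\varepsilon>0$ there are smooth maps $\pi_1,\pi_2:\Omega\to\Omega$ such that, at every $x$,

$$\max_j|\pi_j(x)-x|\le\varepsilon,\qquad\min_j\|d\pi_j(x)\|\le\varepsilon.$$

*Proof.* It suffices to obtain bounds $C_\Omega\varepsilon$ for small $\varepsilon$. Let $z$ be a periodic zigzag function with slopes $\pm(1+1/\varepsilon)$ and $|z|\le\varepsilon/d$. Define

$$\Psi(y)=y+z(y_1)e_d+\sum_{i=2}^{d-1}z(y_i)e_{i-1}.$$

This is a bi-Lipschitz homeomorphism of $\mathbb R^d$, since one can solve successively for $y_{d-1},\dots,y_1,y_d$. It moves points by at most $\varepsilon$. Along a Lipschitz path with $y_d$ constant, the added velocity has norm $(1+1/\varepsilon)|\dot y|$ almost everywhere. So $\Psi$ multiplies the length of such a path by at least $1/\varepsilon$.

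Fix a bounded open neighborhood $\Omega^+$ of $\Omega$. For $j=1,2$, put

$$O_j=\Omega^+\cap\Psi\bigl\{y:\operatorname{dist}(y_d,\eta(2\mathbb Z+j))<0.9\eta\bigr\}.$$

These two open sets cover $\Omega^+$. A path in $O_j$ stays in the image of one slab.

For small $\eta$, every path in $O_j$ of length at most one has endpoints within $4\varepsilon$ of each other. Otherwise, a subsequence of counterexamples with $\eta\to0$ converges to a path of length at most one in some hypersurface $\Psi\{y_d=t\}$, with endpoints at least $4\varepsilon$ apart. Its preimage has length at most $\varepsilon$, so those endpoints are within $3\varepsilon$, a contradiction.

Fix such an $\eta$, and let $\ell_j$ be path distance in $O_j$, infinite between components. Subdividing paths gives $|x-x'|\le4\varepsilon(1+\ell_j(x,x'))$. Hence

$$h_{j,i}(x)=\inf_{x'\in O_j}\bigl(x_i'+4\varepsilon\,\ell_j(x,x')\bigr)$$

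lies in $[x_i-4\varepsilon,x_i]$ and is locally $4\varepsilon$-Lipschitz.

Choose compact subsets of $O_1$ and $O_2$ whose interiors cover $\Omega$. Mollify $h_j=(h_{j,i})_i$ near the corresponding compact set, and join it to the identity with a cutoff equal to one on that set. The resulting map moves points by $O(\varepsilon)$ and has derivative $O(\varepsilon)$ on the set. Finally, contract toward the center of $\Omega$ by a factor $1-O(\varepsilon)$, so that the image of $\Omega$ lies in $\Omega$. □

*Proof of Theorem 3.* Let $S_j(x)\in SO(N)$ be parallel transport along the segment from $\pi_j(x)$ to $x$. The variation formula for parallel transport gives

$$\|a^{S_j}(x)\|\le\|K\|_\infty\|d\pi_j(x)\|+\|F\|_\infty\,|x-\pi_j(x)|\,\bigl(1+\|d\pi_j(x)\|\bigr).$$

By Lemma E.1, the smaller of these two norms can be made uniformly as small as desired. Compactness and injectivity give $|B_vc|\ge b_0|v||c|$ for some $b_0>0$. At each point, the corresponding chart therefore has $\rho\le\min_j\|a^{S_j}\|/b_0$ for every nonzero $c$. □
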